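\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{defin}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title{\LARGE \bf Near-Optimal Output Feedback for Discrete-Time Lipschitz Systems with Contraction Metrics: Order $\log^2(1/\varepsilon)$ Bits of Average Memory Suffice and Can Be Necessary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Control and observer contraction metrics certify, through a dual pair of pointwise linear matrix inequalities, that a nonlinear system can be stabilized and its state estimated. We show that they also bound the complexity of \emph{optimal} output feedback. We consider discrete-time plants with globally Lipschitz dynamics, linear input and output maps, Gaussian noise on every actuator and sensor, and a long-run average quadratic cost. The plant may be unstable and the process noise degenerate. Suppose the inequalities hold with a constant observer metric and a uniformly bounded control metric that is constant along the noise directions. Then one linear program of size $\exp O(\log^2(1/\varepsilon))$ yields a controller whose cost is within $\varepsilon$ of the infimum over all causal controllers. It stores $O(\log^2(1/\varepsilon))$ bits on average. The implied constants depend on the plant. A five-state example in the same class shows that this order of memory cannot be improved.
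\end{abstract}

\section{Introduction}

For a linear system, stabilizability and detectability settle two questions about output feedback: a stabilizing controller exists, and the optimal controller is simple. The linear-quadratic-Gaussian (LQG) controller has the dimension of the plant, and rounding its state to $O(\log(1/\varepsilon))$ bits on average loses at most $\varepsilon$ in cost. This paper concerns the second question for nonlinear systems.

Contraction theory \cite{LS} has been used to address the first. Control contraction metrics (CCMs) give convex conditions under which every trajectory can be tracked \cite{MS17}, and related metrics are used in observer design \cite{SP}. Manchester and Slotine \cite{MS14} combined a dual pair of such conditions into an observer-based controller, and named LQG-like output feedback as a direction for further work. Recent separation results of this kind include \cite{GPKB} and, in discrete time, \cite{Zak}. They establish stability, but do not compare the closed loop with the best achievable one.

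That comparison is the dual control problem of Feldbaum \cite{Feld}. The conditional law of the state is in general infinite-dimensional, and the input affects how much the measurements reveal. Even for finite partially observed models, the optimal average cost cannot in general be approximated by an algorithm \cite{MHC}. Nearly optimal finite-memory strategies exist there, but with no computable bound on their memory \cite{CSZ}.

Quantitative results are available when the optimal filter forgets its past. Finite-window approximations were analysed in \cite{KY}, and approximate information states in \cite{SSSM}; see also \cite{Kim}, \cite{DPY}. Average costs are treated in \cite{DKY} for compact state spaces, under a contraction condition on the filter. Closest to our upper bound is \cite{GMR}, which uses logarithmic windows to plan in quasi-polynomial time. It concerns finite models over a finite horizon, in which a single observation is informative about every difference between state distributions. We use the same window idea, for plants that are unbounded, possibly unstable, and only partly measured.

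We consider discrete-time Lipschitz plants with Gaussian actuator and sensor noise and an average quadratic cost. We assume contraction properties (Definition \ref{def}) that follow from discrete-time versions of the inequalities in \cite{MS14}. The main results are as follows.
\begin{itemize}
\item For each such plant, a linear program of size $\exp O(\log^2(1/\varepsilon))$ gives an $\varepsilon$-optimal controller using $O(\log^2(1/\varepsilon))$ bits of memory on average (Theorem \ref{thm:main}).
\item There is one such plant for which every $\varepsilon$-optimal controller needs $\Omega(\log^2(1/\varepsilon))$ bits on average (Theorem \ref{thm:lower}).
\end{itemize}
In the worst case over this class, nonlinearity therefore squares the logarithmic memory bound of LQG control.

The proof applies the CCM tracking law to the \emph{noise}. This turns a change of initial state into a change of noise that has finite energy and leaves all measurements unchanged. It follows that the optimal filter forgets exponentially under any controller. It also follows that a controller designed for the most favourable initial state remains nearly as good from other states, provided that it may hand over to a stabilizing controller.

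\section{Preliminaries}

We study the system
\begin{equation}\label{eq:sys}
x_{t+1}=f(x_t)+Bu_t+Gw_t,\qquad y_t=Cx_t+v_t,
\end{equation}
where $f:\RR^n\to\RR^n$ is globally Lipschitz and the $w_t,v_t$ are independent standard Gaussian vectors. We assume that $\operatorname{range}B\subseteq\operatorname{range}G$, so $B=GG^+B$, where $G^+$ is the pseudoinverse. Neither $G$ nor $C$ need have rank $n$.

A \emph{controller} chooses each $u_t$ as a Borel function of $y_0,\dots,y_t$. We write $\cY_t=\sigma(y_0,\dots,y_t)$, and $\PP^x,\EE^x$ for the closed loop started at $x_0=x$. The cost is
\[
J=\limsup_{N\to\infty}\frac1N\sum_{t<N}\EE\ell_t,\qquad \ell_t=|x_t|^2+|u_t|^2 .
\]
Other positive definite weights reduce to these by a change of coordinates. Let $J^\star$ be the infimum of $J$ over all initial states and all controllers. In particular, the competing controller may know the initial state.

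A controller is \emph{digital} if $(u_t,\mu_{t+1})=\Gamma_t(\mu_t,y_t)$, where each $\mu_t$ is a finite binary string and $\mu_0$ is empty. Because the noise is unbounded, we measure its \emph{memory} by the average length $\limsup_N N^{-1}\sum_{t<N}\EE|\mu_t|$.

Constants depend only on the plant and on the data in Definition \ref{def} below. We write $a\lesssim b$ for $a\le O(b)$, and $c>0$ denotes a small constant that may change between occurrences. A random vector $X$ is \emph{tame} if $\EE e^{c|X|^2}\le2$. This is a bound on an Orlicz norm, so geometrically weighted sums of tame vectors are tame. Raising to a small power shows that
\begin{equation}\label{eq:tame}
X\text{ tame},\quad 0\le g\lesssim\min\{1,\eta\, e^{O(|X|^2)}\}\quad\Longrightarrow\quad \EE g\lesssim\eta^c .
\end{equation}
For a signed measure $\pi$, let $\|\pi\|$ be the supremum of $\int\psi\,d\pi$ over $1$-Lipschitz functions with $|\psi|\le1$.

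\section{Control and Observer Contraction Metrics}

The following definition is assumed throughout Sections \ref{sec:forget} and \ref{sec:lp}.

\begin{defin}\label{def}
System \eqref{eq:sys} has a \emph{contraction pair} if there are constants $K\ge1$ and $\theta\in(0,1)$, distances $d_c,d_o$ within a factor $K$ of the Euclidean distance, and Borel maps $k,F$ such that
\begin{align}
d_c\big(f(x)+Bk(x,\tilde x)+b,\ f(\tilde x)+b\big)&\le\theta d_c(x,\tilde x),\qquad |k(x,\tilde x)|\le K|x-\tilde x|,\label{eq:S}\\
d_o\big(f(x)+Bu,\ F(\tilde x,u,y)\big)&\le\theta d_o(x,\tilde x)+K|y-Cx|\label{eq:D}
\end{align}
for all $x,\tilde x,u,y$ and all $b\in\operatorname{range}G$.
\end{defin}

These are quantitative forms of universal stabilizability and detectability. They can be certified by two decoupled convex problems. The proof adapts the path integral of \cite{MS17} and the projection of \cite{MS14}.

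\begin{theorem}\label{thm:lmi}
Let $f$ be $C^1$ with bounded Jacobian $A(x)$, and let $B$ and $C^\top$ have full column rank. Let $W_o>0$ be constant, and let $W_c(x)$ be continuous, with $\alpha_1I\le W_c\le\alpha_2I$, $\alpha_1>0$, and $W_c(x+Gw)=W_c(x)$ for all $x,w$. Suppose that, for some $\lambda\in(0,1)$ and scalar functions $\rho_c,\rho_o$,
\begin{align}
A(x)W_c(x)A(x)^\top-\rho_c(x)BB^\top&\le\lambda^2W_c(f(x)),\label{eq:CCM}\\
A(x)^\top W_oA(x)-\rho_o(x)C^\top C&\le\lambda^2W_o\label{eq:OCM}
\end{align}
for all $x$. Then \eqref{eq:sys} has a contraction pair.
\end{theorem}

\begin{proof}
Fix $\theta\in(\lambda,1)$. Let $M=W_c^{-1}$, and let $d_c$ be its Riemannian distance, which is invariant under translations in $\operatorname{range}G$. If $B^\top\eta=0$, then \eqref{eq:CCM} gives $|\eta^\top A\xi|\le\lambda|\eta|_{W_c(f(x))}|\xi|_{M(x)}$. By duality,
\[
\min_u|A(x)\xi+Bu|_{M(f(x))}\le\lambda|\xi|_{M(x)} .
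\]
The minimizer is $u=\mathcal K(x)\xi$, with $\mathcal K$ bounded and continuous. Given a path $p$ from $\tilde x$ to $x$, put $u(s)=\int_0^s\mathcal K(p)\dot p$. The path $f(p(s))+Bu(s)$ is at most $\lambda$ times as long as $p$. Taking $p$ nearly minimal, we see that for $x\ne\tilde x$ and large $K$ some value of $k$ satisfies both inequalities in \eqref{eq:S} strictly. Choose the first such rational vector in a fixed enumeration, and put $k(x,x)=0$. This choice is Borel.

Let $d_o(x,\tilde x)=|x-\tilde x|_{W_o}$. Put $F(\tilde x,u,y)=f(\bar x)+Bu$, where $\bar x$ is the $W_o$-orthogonal projection of $\tilde x$ onto $\{x:Cx=y\}$. If $y=Cx$, then $x-\bar x\in\ker C$, and integrating \eqref{eq:OCM} along the segment gives
\[
d_o(f(x),f(\bar x))\le\lambda d_o(x,\bar x)\le\lambda d_o(x,\tilde x).
\]
Since $F$ is uniformly Lipschitz in $y$, \eqref{eq:D} follows.
\end{proof}

For instance, take the discretized inverted pendulum $f(x)=(x_1+hx_2,\ x_2+h\sin x_1)$, $h>0$, with input and noise in the second equation and $x_1$ measured. By Finsler's lemma it suffices to find constant metrics with $|(1,h)|_{W_c}<\lambda|(1,0)|_{W_c}$ and $|(h,1)|_{W_o}<\lambda|(0,1)|_{W_o}$, which is always possible.

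\subsection{A Stabilizing Controller}

Let $[\,\cdot\,]$ round each coordinate to a grid of spacing $\delta\le1$. Given a contraction pair and any controller, we can run the observer
\[
\hat x_0=0,\qquad \hat x_{t+1}=\big[F(\hat x_t,[u_t],[y_t])\big].
\]
By \eqref{eq:D},
\begin{equation}\label{eq:err}
d_o(x_{t+1},\hat x_{t+1})\le\theta d_o(x_t,\hat x_t)+O(1+|w_t|+|v_t|).
\end{equation}
Hence
\[
n_t:=1+|x_t-\hat x_t|+|w_t|+|v_t|
\]
is tame for $t\ge t_0(x_0)$, uniformly over controllers and over $\delta$. We may take $t_0=0$ when $|x_0|\lesssim1$. Applying \eqref{eq:D} with $x=0$ and iterating also gives
\begin{equation}\label{eq:size}
|\hat x_s|\lesssim1+|\hat x_t|+\max_{t\le i<s}(|u_i|+|y_i|),\qquad s>t .
\end{equation}

We call $u_t=k(\hat x_t,0)$ the \emph{fallback} control. Taking $x=\tilde x=\hat x_t$ in \eqref{eq:D} gives $|\hat x_{t+1}-f(\hat x_t)-Bu_t|\lesssim n_t$. So by \eqref{eq:S}, whenever the fallback is applied,
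\begin{equation}\label{eq:fall}
d_c(\hat x_{t+1},0)\le\theta d_c(\hat x_t,0)+O(n_t).
\end{equation}
Using it at all times shows that $J^\star\lesssim1$.

\section{Forgetting of the Initial State}\label{sec:forget}

We begin with a change of measure of the kind used in asymptotic coupling \cite{HMS}.

\begin{lemma}\label{lem:shadow}
There is a constant $K_0>0$ such that the following hold for every controller and all $x,x'$.

(a) If $\xi\in[0,1]$ is a function of the measurements, then $\EE^{x'}\xi\le e^{K_0|x-x'|^2}(\EE^x\xi)^{1/2}$.

(b) Let $\Phi$ be a function of the state and measurement sequences, bounded by $1$ and $1$-Lipschitz in the state sequence for the supremum norm. Then $|\EE^x\Phi-\EE^{x'}\Phi|\lesssim|x-x'|$.
\end{lemma}

\begin{proof}
Given a trajectory from $x$, drive a trajectory from $x'$ by
\[
w'_t=w_t+G^+Bk(x'_t,x_t),\qquad v'_t=v_t-C(x'_t-x_t).
\]
The two have the same measurements, hence the same inputs. By \eqref{eq:S}, both $x'_t-x_t$ and the noise shift $h_t=(w'_t-w_t,v'_t-v_t)$ are $O(\theta^t|x-x'|)$. Moreover $h_t$ depends only on the noise before time $t$. By Girsanov's theorem, the second trajectory has law $\PP^{x'}$ under the density
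\[
D=\exp\sum_t\big(-h_t^\top(w_t,v_t)-\tfrac12|h_t|^2\big),\qquad \EE^xD=1,\quad \EE^xD^2\le e^{K_0|x-x'|^2}.
\]
Cauchy--Schwarz gives (a). For $|x-x'|\le1$ we have $\EE^x|D-1|\lesssim|x-x'|$, which gives (b). For larger distances (b) is trivial.
\end{proof}

Given inputs and measurements up to time $N$, let $\pi^x_N$ be the Bayes filter started at $x$. This is the law of $x_N$ obtained by running the plant from $x$ with those inputs, weighting each noise sequence by $\exp(-\frac12\sum_{t\le N}|y_t-Cx_t|^2)$, and normalizing. It is defined for arbitrary data.

We need this filter to forget $x$ exponentially. The results in \cite{vH}, \cite{TvH} give no rate, \cite{DGLM} uses local Doeblin conditions and observations that localize the state, and \cite{Whi} treats linear signals. We therefore prove the version we need. As in \cite{KV}, \cite{DGLM}, we consider two copies of the state conditioned on the same data. We then exchange their futures, using the tracking law. Whether an exchange is likely is only revealed gradually, and the next lemma handles this delay.

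\begin{lemma}\label{lem:cancel}
Fix $\theta\in(0,1)$, $\beta\in(0,1]$ and $H\ge1$. For all sufficiently small $\kappa>0$, the following holds for every $N$. Suppose $a_j\in[0,1]$, $\eta_i\ge0$, and
\[
|a_j-a_{j,i}|\le\theta^{i-j}\eta_i\quad(0\le j<i<N),\qquad \sum_{j<N}a_j\ge\beta N,\qquad \sum_{i<N}\eta_i^2\le HN .
\]
Define recursively $r_i=1-\kappa\sum_{j<i}r_ja_{j,i}$. Then
\[
\Big|1-\kappa\sum_{j<N}r_ja_j\Big|\le e^{-\kappa\beta N/2},\qquad \kappa|r_i|\le\frac{4e^{\kappa N}}{\beta\theta}\quad(i<N).
\]
\end{lemma}

\begin{proof}
Put $\bar r_i=1-\kappa\sum_{j<i}r_ja_j$ and $s_i=\sum_{j<i}\theta^{i-j}|r_j|$. Then $|r_i-\bar r_i|\le\kappa\eta_is_i$, so
\[
|\bar r_{i+1}|\le(1-\kappa a_i)|\bar r_i|+\kappa^2\eta_is_i,\qquad
s_{i+1}\le|\bar r_i|+(\theta+\kappa\eta_i)s_i .
\]
Thus $E_i=|\bar r_i|+\kappa\beta s_i/4$ satisfies $E_0=1$ and
\[
E_{i+1}\le\max\{1-\kappa a_i+\kappa\beta/4,\ \theta+5\kappa\eta_i/\beta\}\,E_i .
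\]
With $D=25/(2\beta^2(1-\theta))$, the second entry is at most $(1+\theta)/2+D\kappa^2\eta_i^2$. Let $\kappa\le\min\{(1-\theta)/2,\ \beta/(4DH)\}$. Then both entries are at most $1-\kappa a_i+\kappa\beta/4+D\kappa^2\eta_i^2$, and
\[
E_i\le\exp\Big(-\kappa\sum_{j<i}a_j+\kappa\beta N/2\Big),\qquad i\le N .
\]
The claims follow from $|\bar r_N|\le E_N$ and $\theta|r_i|\le s_{i+1}$.
\end{proof}

\begin{theorem}\label{thm:forget}
If \eqref{eq:sys} has a contraction pair, then for every controller and all $x,x',N$,
\[
\EE^x\|\pi_N^x-\pi_N^{x'}\|\lesssim e^{K_0|x-x'|^2-cN}.
\]
\end{theorem}

\begin{proof}
We may assume that $N\ge2$ and $|x-x'|^2\le N$. Let $p,p'$ be the densities of $y=(y_0,\dots,y_N)$ under $\PP^x,\PP^{x'}$.

\emph{Two copies.} Fixing $y$ fixes the inputs. Let $X,X'$ be the trajectories from $x,x'$ with these inputs and with noise sequences $w,w'$, indexed by $0\le t\le N$. Put
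\[
\omega_t=(w_t,\ y_t-CX_t,\ w'_t,\ y_t-CX'_t).
\]
Let $Q$ be the measure on $(y,w,w')$ with density $\prod_tg(\omega_t)/\max\{p(y),p'(y)\}$, where $g$ is the standard Gaussian density. Its $(y,w)$-marginal is at most $\PP^x$, and its $(y,w')$-marginal is at most $\PP^{x'}$. So for a suitable constant $K_1$, the event $\mathcal G=\{\sum_t|\omega_t|^2\le K_1N\}$ satisfies $Q(\mathcal G^c)\le2e^{-N}$.

An observer started at $x$ and fed with the common data satisfies \eqref{eq:err} for both copies. Hence
\begin{equation}\label{eq:close}
\sum_{t\le N}|X_t-X'_t|^2\lesssim N\quad\text{on }\mathcal G .
\end{equation}
Let $\psi_y$ be a $1$-Lipschitz function bounded by $1$, depending measurably on $y$, and put $\Phi=\psi_y(X_N)-\psi_y(X'_N)$. Then
\begin{equation}\label{eq:Q}
\int\Phi\,dQ=\int\min\{p,p'\}\Big(\int\psi_y\,d(\pi^x_N-\pi^{x'}_N)\Big)dy .
\end{equation}

\emph{Exchanging futures.} Define a map $\mathcal S_j$ that keeps $y$ and the noise before time $j$. For $t\ge j$, the new noises and their trajectories $\tilde X,\tilde X'$ are determined recursively by
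\[
\tilde w_t=w'_t+G^+Bk(\tilde X_t,X'_t),\qquad
\tilde w'_t=w_t-G^+Bk(X_t,\tilde X'_t).
\]
These two equations are interchanged when old and new variables are interchanged, so $\mathcal S_j$ is an involution. It preserves Lebesgue measure, because at each time it exchanges two coordinates and translates them by functions of $y$ and earlier coordinates. By \eqref{eq:S},
\begin{equation}\label{eq:swap}
|\tilde X_t-X'_t|+|\tilde X'_t-X_t|+|\tilde w_t-w'_t|+|\tilde w'_t-w_t|\lesssim\theta^{t-j}|X_j-X'_j| .
\end{equation}
The density of $Q$ is multiplied by $\exp\sum_{t\ge j}\Delta_{j,t}$, where $\Delta_{j,t}=\frac12(|\omega_t|^2-|\tilde\omega_t|^2)$.

Let $N'=\lfloor N/2\rfloor$, and let $\chi_j$ be the indicator of $|X_j-X'_j|\le K_2$. By \eqref{eq:close} we can choose $K_2$ so that, on $\mathcal G$, $\chi_j=1$ for at least three quarters of the $j<N'$. Define
\[
a_j=\chi_j\min\Big\{1,\exp\sum_{j\le t\le N}\Delta_{j,t}\Big\},\qquad
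a_{j,i}=\chi_j\min\Big\{1,\exp\sum_{j\le t<i}\Delta_{j,t}\Big\}.
\]
The density of $a_jQ$ is $\chi_j$ times the smaller of the densities of $Q$ at a point and at its image. Thus $a_jQ$ is invariant under $\mathcal S_j$. By \eqref{eq:swap}, $\chi_j|\Phi+\Phi\circ\mathcal S_j|\lesssim\theta^{N/2}$ for $j<N'$. So for any bounded function $h$ of $y$ and the noise before time $j$,
\begin{equation}\label{eq:odd}
\Big|\int\Phi\,h\,a_j\,dQ\Big|\lesssim\theta^{N/2}\sup|h| .
\end{equation}

\emph{Cancellation.} By \eqref{eq:swap}, $\chi_j|\Delta_{j,t}|\le K_3\theta^{t-j}(1+|\omega_t|)$. Put $\eta_i=K_3\sum_{i\le t\le N}\theta^{t-i}(1+|\omega_t|)$. Then
\[
|a_j-a_{j,i}|\le\theta^{i-j}\eta_i,\qquad a_j\ge\chi_je^{-\eta_j}.
\]
On $\mathcal G$ we have $\sum\eta_i^2\lesssim N$, so $a_j\ge c$ for at least half of the $j<N'$. Lemma \ref{lem:cancel} therefore applies on $\mathcal G$, with $N'$ in place of $N$ and with constants $\beta,H$.

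Define $r_j$ everywhere by the recursion in that lemma. Let $h_j=\kappa r_j$ when $\kappa|r_j|\le4e^{\kappa N'}/(\beta\theta)$, and $h_j=0$ otherwise. Each $h_j$ depends only on $y$ and the noise before time $j$. Split $1$ into $\sum_{j<N'} h_ja_j$ and a remainder. Using \eqref{eq:odd} for the sum, and the lemma for the remainder on $\mathcal G$, gives
\[
\Big|\int\Phi\,dQ\Big|\lesssim Ne^{\kappa N}\theta^{N/2}+e^{-\kappa\beta N'/2}+Ne^{\kappa N}e^{-N}\lesssim e^{-c_0N}
\]
for small enough constants $\kappa,c_0>0$.

The norm $\|\cdot\|$ is a supremum over a countable family, so a nearly maximizing $\psi_y$ can be chosen measurably. By \eqref{eq:Q}, $\int\min\{p,p'\}\|\pi^x_N-\pi^{x'}_N\|\,dy\lesssim e^{-c_0N}$. The event $\{p'\ge e^{-c_0N/2}p\}$ thus contributes $O(e^{-c_0N/2})$ to the desired expectation. Its complement has $\PP^{x'}$-probability at most $e^{-c_0N/2}$, and Lemma \ref{lem:shadow}(a) bounds its $\PP^x$-probability.
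\end{proof}

\section{Near-Optimal Control by Linear Programming}\label{sec:lp}

\subsection{Construction of the Controller}

Let $T$ be large, and set
\[
\gamma=1-1/T,\qquad R=T^{b_0+1},\qquad L=\lceil b_1\log T\rceil,\qquad \delta=T^{-b_2}.
\]
The constant $b_0$ comes from Lemma \ref{lem:trunc}. We then choose $b_1$ sufficiently large, in particular so that $\theta^LT\le1$, and finally $b_2$ sufficiently large. A quantity is \emph{negligible} if it decays faster than every power of $1/T$.

For $t\ge L$, the \emph{window} is
\[
z_t=\big(\hat x_{t-L},\dots,\hat x_t;\ [y_{t-L}],\dots,[y_t];\ [u_{t-L}],\dots,[u_{t-1}]\big),
\]
and $|z_t|$ is the largest norm of its entries. It evolves by a known rule $z_{t+1}=S(z_t,[u_t],[y_{t+1}])$. Let $\hat\pi(z)$ be the Bayes filter over the window, started at its oldest estimate and treating its rounded data as exact.

We charge for use of the fallback through
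\[
\Psi_t=\Psi(z_t)=T\log^2T+K_4\,d_c(\hat x_t,0)^2 .
\]
By \eqref{eq:fall}, we can choose constants $K_4,K_5$ so that, whenever the fallback is applied,
\begin{equation}\label{eq:super}
\ell_t+\gamma\Psi_{t+1}-\Psi_t\le\nu_t:=(K_5n_t^2-\log^2T)_+ .
\end{equation}
For $t\ge t_0$, $\EE\nu_t$ is negligible.

Put $\bar\ell(x,u)=\min\{|x|^2,4R^2\}+|u|^2$ and $\bar\ell_t=\bar\ell(x_t,u_t)$. For a function $\varphi$ of windows, define
\begin{equation}\label{eq:T}
(\mathcal T\varphi)(z,u)=\int\Big(\bar\ell(x,u)+\gamma\,\EE\,\varphi\big(S(z,u,[C(f(x)+Bu+Gw)+v])\big)\Big)\hat\pi(z)(dx),
\end{equation}
where $w,v$ are independent standard Gaussian vectors. Fix $\varphi(z)=\Psi(z)$ for $|z|>R$, and solve
\begin{equation}\label{eq:LP}
\text{maximize}\sum_{|z|\le R}\varphi(z)\quad\text{subject to}\quad
\varphi(z)\le\Psi(z),\quad\varphi(z)\le(\mathcal T\varphi)(z,u),
\end{equation}
with constraints for all grid points $|z|,|u|\le R$. This is a linear program with $(R/\delta)^{O(L)}=\exp O(\log^2T)$ variables and constraints. Its coefficients involve Gaussian integrals in dimension $O(L)$.

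By \eqref{eq:size}, every successor of such a pair $(z,u)$ has $\Psi\lesssim R^2$. As usual for discounted problems \cite{Put}, the solution is the fixed point of a monotone $\gamma$-contraction:
\begin{equation}\label{eq:bell}
0\le\varphi(z)=\min\Big\{\Psi(z),\ \min_{|u|\le R}(\mathcal T\varphi)(z,u)\Big\},\qquad|z|\le R .
\end{equation}
From now on $\varphi$ denotes this solution. The \emph{window controller} applies a minimizing grid point $u$ when $t\ge L$ and $\varphi(z_t)<\Psi(z_t)$. Otherwise it applies the fallback. It is digital and time-invariant, since it need only store the entries of the window.

\subsection{Accuracy of the Finite Model}

\begin{lemma}\label{lem:model}
Under any controller, let
\[
e_t=\big|\EE[\bar\ell_t+\gamma\varphi(z_{t+1})\mid\cY_t]-(\mathcal T\varphi)(z_t,[u_t])\big|
\]
when $|z_t|,|[u_t]|\le R$, and let $e_t=0$ otherwise. Then $\EE e_t\le T^{-2}$ for $t\ge t_0+L$.
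\end{lemma}

\begin{proof}
Let $\pi_t$ be the conditional law of $x_t$ given $\cY_t$. A Gaussian law with identity covariance is Lipschitz in its mean for the total variation norm. So the integrand in \eqref{eq:T} is $O(R^2)$ and is $O(R^2)$-Lipschitz in $x$. Using $u_t$ instead of $[u_t]$ in the plant and in the cost changes it by $O(R^2\delta)$. Hence
\begin{equation}\label{eq:et}
e_t\lesssim R^2\big(\delta+\|\pi_t-\hat\pi(z_t)\|\big).
\end{equation}

Put $s=t-L$ and $a=\hat x_s$. Let $\pi^{x_s}$ and $\pi^a$ be the filters over the window with the exact data. Since $\pi_t=\EE[\pi^{x_s}\mid\cY_t]$, convexity gives
\[
\EE\|\pi_t-\hat\pi(z_t)\|\le\EE\|\pi^{x_s}-\pi^a\|+\EE\|\pi^a-\hat\pi(z_t)\| .
\]
Conditionally on $\cY_{s-1}$ and $x_s$, the point $a$ is fixed and the future is a closed loop started at $x_s$. Also $x_s-a$ is tame. By Theorem \ref{thm:forget} and \eqref{eq:tame}, the first term is $O(e^{-cL})$.

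For the second term, first let this closed loop start at $a$. For a fixed process noise, rounding the data moves the states and the vector $v$ of residuals $y_i-Cx_i$ by at most $\eta=e^{O(L)}\delta$. We may assume $\eta\le1$. The likelihood is then multiplied by a factor $D$ with $|D-1|\le\eta e^{|v|+1}$. Bayes' formula gives
\[
\|\pi^a-\hat\pi(z_t)\|\le\eta+2\,\EE^a\big[\,|D-1|\ \big|\ y_s,\dots,y_t\big].
\]
Under $\PP^a$, $v$ is a standard Gaussian vector of dimension $O(L)$, so the right side has mean at most $e^{O(L)}\delta$. By Lemma \ref{lem:shadow}(a) and \eqref{eq:tame}, the second term is $O((e^{O(L)}\delta)^c)$. Insert both bounds in \eqref{eq:et}, and choose $b_1$ and then $b_2$ large.
\end{proof}

\subsection{A Comparison Controller}

Let $V$ be the infimum of $\EE^x\sum_t\gamma^t\ell_t$ over all initial states and all controllers. Conditioning on the state shows that, under any controller,
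\begin{equation}\label{eq:togo}
\EE\Big[\sum_{t\ge0}\gamma^t\ell_{s+t}\ \Big|\ \cY_{s-1}\Big]\ge V .
\end{equation}
If the controller has average cost $J<J'$, summing over $s<N$ gives $NV\le\sum_t\gamma^tJ'(N+t)$ for large $N$. Therefore
\begin{equation}\label{eq:VJ}
V\le TJ^\star\lesssim T .
\end{equation}

Choose a state $x^\dagger$ and a controller $\mathcal C^\dagger$ with discounted cost at most $V+1$. Write $\PP^\dagger,\EE^\dagger$ for this closed loop. By \eqref{eq:togo} and \eqref{eq:VJ},
\begin{equation}\label{eq:early}
\sum_{t<s}\gamma^t\,\EE^\dagger\ell_t\le1+(1-\gamma^s)V\lesssim s,\qquad s\ge1 .
\end{equation}
In particular $|x^\dagger|\lesssim1$.

We first show that large excursions of $\mathcal C^\dagger$ can be cut off at a polynomial radius. The argument is a form of the hole-filling method \cite{Wid}.

\begin{lemma}\label{lem:trunc}
There are a constant $b_0$, independent of $b_1,b_2$, and a radius $r\in[T,T^{b_0}]$ such that $\tau=\inf\{t:|u_t|+|y_t|>r\}$ satisfies $r^2\,\EE^\dagger\gamma^\tau\le1$. Here $\gamma^\infty=0$.
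\end{lemma}

\begin{proof}
Let $\tau_j$ be the stopping time for $r_j=2^jT$, and put $q_j=r_j^2\,\EE^\dagger\gamma^{\tau_j}$. Consider replacing $\mathcal C^\dagger$ by the fallback from time $\tau_j$ on. By \eqref{eq:size}, $\Psi_{\tau_j}\lesssim r_j^2$. By \eqref{eq:super}, the new expected discounted cost from that time on is $O(q_j+1)$. The replacement cannot save more than $1$, so the original controller also satisfies
\[
\EE^\dagger\sum_{t\ge\tau_j}\gamma^t\ell_t\lesssim q_j+1 .
\]
Since the radii grow geometrically,
\[
\sum_{i\ge j}r_i^2\gamma^{\tau_i}\lesssim\sum_{t\ge\tau_j}\gamma^t(|u_t|+|y_t|)^2\lesssim\sum_{t\ge\tau_j}\gamma^t\big(\ell_t+T+(|v_t|^2-T)_+\big).
\]
Taking expectations gives $\bar q_j:=\sum_{i\ge j}q_i\lesssim q_j+1$. In particular $\bar q_0\lesssim T^2$. If $q_j>1$, then $q_j\ge c\,\bar q_j$, so $\bar q_{j+1}\le(1-c)\bar q_j$. Hence $q_j\le1$ for some $j\lesssim\log T$.
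\end{proof}

Next we run $\mathcal C^\dagger$ from the wrong initial state. Its expected cost-to-go is bounded below by \eqref{eq:togo}, and on average it is close to that bound. So it is close with high probability, and this survives a change of measure. Define
\[
\Phi=\sum_{L<t<\tau}\gamma^t\bar\ell_t+\gamma^\tau r^2\log T,\qquad
\sigma=\inf\{t:|u_t|+|y_t|>T^{1/4}\},
\]
and the $\cY_L$-measurable event
\[
\cA=\big\{\sigma>L,\ \ \EE^\dagger[\Phi\mid\cY_L]\le V+\sqrt T\big\}.
\]

\begin{lemma}\label{lem:robust}
If $\mathcal C^\dagger$ is run from a tame initial state independent of the noise, then $\PP(\cA^c)\lesssim T^{-c}$ and $\EE[\Phi 1_{\cA}]\le V+2\sqrt T$.
\end{lemma}

\begin{proof}
We have $\EE^\dagger[\Phi\mid\cY_L]\le V+U$, where
\[
U=\EE^\dagger\Big[\sum_{t>L}\gamma^t\ell_t+\gamma^\tau r^2\log T\ \Big|\ \cY_L\Big]-\gamma^{L+1}V .
\]
By \eqref{eq:togo}, $U\ge0$. By \eqref{eq:VJ} and Lemma \ref{lem:trunc}, $\EE^\dagger U\lesssim L$. Markov's inequality, applied to $U$ and to \eqref{eq:early}, gives $\PP^\dagger(\cA^c)\lesssim L/\sqrt T$. Since $|x^\dagger|\lesssim1$, the first claim follows from Lemma \ref{lem:shadow}(a) and \eqref{eq:tame}.

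Fix $y=(y_0,\dots,y_L)$ with $\sigma>L$. Let $\psi_y(x)$ be the expectation of $\Phi$ given this record and $x_L=x$. It does not depend on the initial state. Apply Lemma \ref{lem:shadow}(b) from time $L+1$, for each value of $w_L$. This shows that $\psi_y$ is $O(TR^2)$ and is $O(TR^2)$-Lipschitz. Thus on $\cA$,
\[
\EE^x[\Phi\mid\cY_L]=\int\psi_y\,d\pi^x_L\le V+\sqrt T+O(TR^2)\,\|\pi^x_L-\pi^{x^\dagger}_L\| .
\]
By Theorem \ref{thm:forget} and \eqref{eq:tame}, the last term has mean $O(TR^2e^{-cL})$, which is at most $1$ for large $b_1$.
\end{proof}

\subsection{Performance and Memory}

We can now prove the upper bound.

\begin{theorem}\label{thm:main}
Consider \eqref{eq:sys} with $f$ globally Lipschitz and $\operatorname{range}B\subseteq\operatorname{range}G$. Suppose it has a contraction pair, as it does under the conditions of Theorem \ref{thm:lmi}. For every $\varepsilon\in(0,\frac12)$ there is $T=\varepsilon^{-O(1)}$ such that, from every initial state, the window controller has cost
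\[
J\le J^\star+\varepsilon
\]
and memory $O(\log^2(1/\varepsilon))$. The linear program \eqref{eq:LP} that defines it has $\exp O(\log^2(1/\varepsilon))$ variables and constraints.
\end{theorem}

\begin{proof}
Run the window controller and fix $t\ge t_0+L$. All second moments at finite times are finite, because the dynamics and the fallback have linear growth.

\emph{Step 1: a dissipation inequality.} If the fallback is applied, then $\varphi(z_t)=\Psi_t$ and $\varphi(z_{t+1})\le\Psi_{t+1}$, so we can use \eqref{eq:super}. Otherwise $\varphi(z_t)=(\mathcal T\varphi)(z_t,u_t)$, and we use Lemma \ref{lem:model}. In this case $|\hat x_t|\le R$, so $\ell_t-\bar\ell_t\le4n_t^21_{\{n_t>R\}}$, which has negligible mean. Together,
\begin{equation}\label{eq:diss}
\EE\ell_t\le\EE\varphi(z_t)-\gamma\,\EE\varphi(z_{t+1})+O(T^{-2}).
\end{equation}

\emph{Step 2: a bound on $\varphi$.} We claim that
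\begin{equation}\label{eq:bias}
\EE\varphi(z_t)\le V+O\big(T^{1-c}+\EE|z_t|^2\big).
\end{equation}
Let $\mathcal E=\{|z_t|\le T\}$. Outside $\mathcal E$ we have $\varphi(z_t)\le\Psi_t\lesssim|z_t|^2$.

To treat $\mathcal E$, we change the controller from time $t$ on, which does not change $z_t$. Apply the fallback for $L$ steps, and then start $\mathcal C^\dagger$ afresh at $t_1=t+L$. The observer and the window keep running. By \eqref{eq:fall} and $\theta^LT\le1$, the vector $1_{\mathcal E}x_{t_1}$ is tame. So Lemma \ref{lem:robust} applies on $\mathcal E$, with $\sigma,\tau,\Phi,\cA$ measured from time $t_1$.

Define the stopping time $\vartheta$ to be $t_1+\tau$ on $\cA$, and $t_1+\min\{\sigma,L\}$ otherwise. Let $\zeta$ be the earlier of $\vartheta$ and the first $s\ge t$ at which $|z_s|$ or $|[u_s]|$ exceeds $R$. For $t\le s<\zeta$, the constraints of \eqref{eq:LP} give
\[
\varphi(z_s)\le\EE[\bar\ell_s+\gamma\varphi(z_{s+1})\mid\cY_s]+e_s .
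\]
Iterating, and using Lemma \ref{lem:model} and $\varphi\le\Psi$, we obtain
\begin{equation}\label{eq:sub}
\EE[\varphi(z_t)1_{\mathcal E}]\le\EE\Big[1_{\mathcal E}\Big(\sum_{t\le s<\zeta}\gamma^{s-t}\bar\ell_s+\gamma^{\zeta-t}\Psi_\zeta\Big)\Big]+T^{-1}.
\end{equation}
Passage to the limit is justified because $\varphi(z_s)\lesssim R^2$ on $\mathcal E$ for $t\le s\le\zeta$.

The integrand in \eqref{eq:sub} is $O(TR^2)$. At negligible cost we may therefore restrict it to the event that $n_s\le\log T$ for all $t\le s\le t+2L$. On this event and $\mathcal E$, we have the following bounds.
\begin{itemize}
\item By \eqref{eq:fall}, all estimates, inputs and measurements in the fallback phase are $O(T)$. That phase costs $O(|\hat x_t|^2+L\log^2T)$, and it ends with $|\hat x_{t_1}|\lesssim\log T$.
\item For $t_1\le s<\vartheta$ we have $|u_s|+|y_s|\le r$. By \eqref{eq:size}, $|\hat x_s|\lesssim r$ up to and including time $\vartheta$. Since $R\ge Tr$, it follows that $\zeta=\vartheta$.
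\item Each step $s<\vartheta$ with $t_1\le s\le t_1+L$ costs $O(\sqrt T)$, by \eqref{eq:size} and the definition of $\sigma$.
\item On $\cA^c$, the only remaining term is at most $\Psi_\vartheta\lesssim T\log^2T$. On $\cA$, we have $\Psi_\vartheta\le r^2\log T$ if $\vartheta$ is finite, so the remaining terms sum to at most $\Phi$.
\end{itemize}
By Lemma \ref{lem:robust}, the right side of \eqref{eq:sub} is at most $V+O(\EE|\hat x_t|^2+L\sqrt T+T^{1-c}\log^2T)$. This proves \eqref{eq:bias}, after decreasing $c$.

\emph{Step 3: averaging.} Since the $n_s$ are tame, the expected sum of squared norms of the entries of $z_t$ is
\begin{equation}\label{eq:win}
O\Big(L+\sum_{s=t-L}^t\EE\ell_s\Big).
\end{equation}
Put $J_N=N^{-1}\sum_{t<N}\EE\ell_t$. Sum \eqref{eq:diss} over $t_0+L\le t<N$ and drop the final term $-\gamma\,\EE\varphi(z_N)\le0$. With \eqref{eq:bias} and \eqref{eq:win}, this gives
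\[
J_N\le V/T+O(T^{-c})+O(L/T)\,J_N+o(1)\qquad(N\to\infty).
\]
By \eqref{eq:VJ}, $J\le J^\star+O(T^{-c})$. So we can take $T=\varepsilon^{-O(1)}$.

Finally, a grid vector $a$ has a self-delimiting code of length $O(\log(2+|a|/\delta))\lesssim\log T+|a|^2$. By \eqref{eq:win}, the memory is $O(L\log T+LJ)=O(\log^2T)$.
\end{proof}

\section{Example: A Plant That Needs the Memory}

The window controller keeps about $\log(1/\varepsilon)$ samples, each to about $\log(1/\varepsilon)$ digits. We now show that this information cannot in general be compressed by more than a constant factor. In the example, one hidden scalar acts as a timer, and its conditional law retains many past measurements. A second signal asks random questions about that law.

Let $h$ be smooth and nondecreasing, with $h=0$ on $(-\infty,0]$ and $h=1$ on $[1,\infty)$. Let $\operatorname{sat}$ be smooth, bounded, $1$-Lipschitz, and equal to the identity on $[0,1]$. The state is $(a,q,s,p)$, with $q\in\RR^2\cong\mathbb C$ and the other components scalar:
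\begin{equation}\label{eq:ex}
\begin{aligned}
a_{t+1}&=w^a_t, &\qquad s_{t+1}&=\tfrac12h(-a_t)\operatorname{sat}(s_t)+h(a_t),\\
q_{t+1}&=w^q_t, & p_{t+1}&=g(s_t,q_t)+u_t+w^p_t,\qquad y_t=(a_t,q_t)+v_t .
\end{aligned}
\end{equation}
Here
\[
g(s,q)=\sum_{j\ge1}4^{-j}h(2^js-1)\,\psi_j(q),\qquad
\psi_j(q)=\frac{\operatorname{Re}(q^j)}{\sqrt{j!}}\,e^{-|q|^2/2}.
\]
Since $|\psi_j|\le1$ and $|\nabla\psi_j|\le2\sqrt{j+1}$, the dynamics are $C^1$ with bounded Jacobian. The Jacobian is triangular, with diagonal entries of modulus at most $1/2$. A fixed diagonal scaling makes its norm at most $3/4$. So the conditions of Theorem \ref{thm:lmi} hold with constant metrics and $\rho_c=\rho_o=0$, and Theorem \ref{thm:main} applies.

\begin{theorem}\label{thm:lower}
For the plant \eqref{eq:ex} with $x_0=0$ and all sufficiently small $\varepsilon$, every digital controller with $J\le J^\star+\varepsilon$ has memory at least $c\log^2(1/\varepsilon)$. The controller may be time-varying.
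\end{theorem}

\begin{proof}
\emph{Reduction to estimation.} The input affects only $p$, which is not measured. With $g_t=g(s_t,q_t)$ and $\hat g_t=\EE[g_t\mid\cY_t]$,
\[
\EE(p_{t+1}^2+u_t^2)=1+\EE g_t^2-\tfrac12\EE\hat g_t^2+\tfrac12\EE(2u_t+\hat g_t)^2 .
\]
Only the last term depends on the controller. Comparing with $u_t=-\hat g_t/2$, we see that the time averages of $\EE(2u_t+\hat g_t)^2$ have lower limit at most $2\varepsilon$. If the memory is $M<\infty$, Markov's inequality over time gives arbitrarily large $t$ with
\begin{equation}\label{eq:goodt}
\EE(2u_t+\hat g_t)^2\le7\varepsilon,\qquad\EE|\mu_t|\le3M+1 .
\end{equation}
Fix an integer $N$ and such a time $t>N$.

\emph{What the memory must contain.} The measurement $y_t$ is independent of $s_t$ and $\cY_{t-1}$. Therefore
\[
\hat g_t=\sum_j4^{-j}P_j\,\hat\psi_j(y^q_t),\qquad P_j=\EE[h(2^js_t-1)\mid\cY_{t-1}],\qquad\hat\psi_j(y)=\EE[\psi_j(q_t)\mid y^q_t=y].
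\]
Given $y^q_t=y$, the vector $q_t$ is Gaussian with mean $y/2$ and covariance $I/2$. Completing the square and using the mean value property of $\operatorname{Re}(q^j)$ gives
\[
\hat\psi_j(y)=\frac23\,3^{-j}\,\frac{\operatorname{Re}(y^j)}{\sqrt{j!}}\,e^{-|y|^2/12},\qquad
\EE\hat\psi_j(y_t^q)^2=\frac2{15}\Big(\frac4{15}\Big)^j\ge36^{-j}.
\]
These functions are orthogonal, by rotational symmetry. For each memory string $\mu$, let $\tilde P_j(\mu)$ be the coefficient of $4^{-j}\hat\psi_j$ in the orthogonal projection of $-2u_t$, regarded as a function of $y_t$. Write $P,\tilde P$ for the vectors of the first $N$ coefficients. Since $y_t$ is independent of $(\mu_t,P)$, Bessel's inequality and \eqref{eq:goodt} give
\begin{equation}\label{eq:bessel}
\EE|P-\tilde P(\mu_t)|^2\le7\cdot24^{2N}\varepsilon .
\end{equation}

\emph{The law of $P$ is spread out.} Put $\eta_i=y^a_{t-i}$ for $1\le i\le N$. These are independent centred Gaussians of variance $2$. Given the measurements, the $a_{t-i}$ are independent Gaussians of mean $\eta_i/2$ and variance $1/2$.

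The timer $s$ stays in $[0,1]$. It is reset to $h(a)$ when $a>0$, and is at least halved otherwise. Let $I$ be the least $i\ge1$ with $a_{t-i}>0$, or $\infty$ if there is none. If $I>j$, then $s_t\le2^{-j}$ and $h(2^js_t-1)=0$. If $I\le j$, then $s_t$ is determined by $a_{t-1},\dots,a_{t-I}$. So $P_j$ depends only on $\eta_1,\dots,\eta_j$, and $\eta_j$ enters only through the contribution of $\{I=j\}$. This contribution is
\[
\EE\Big[h\Big(2h(a_{t-j})\prod_{i<j}h(-a_{t-i})-1\Big)\ \Big|\ \eta\Big].
\]
The integrand is nondecreasing in $a_{t-j}$. When $a_{t-i}\le-1$ for all $i<j$, it rises from $0$ to $1$ as $a_{t-j}$ crosses $[0,1]$. Restricting to this event and bounding Gaussian densities from below, we get
\[
\frac{\partial P_j}{\partial\eta_j}\ge\exp\Big(-K_6\sum_{i\le j}(1+\eta_i^2)\Big).
\]
Thus the triangular map $\eta\mapsto P$ is injective. Its Jacobian determinant is at least $e^{-9K_6N^2}$ on $\Omega=\{|\eta|^2\le8N\}$, and $\PP(\Omega)\ge3/4$. The density of $\eta$ is at most $1$. Hence, for every point $P_0$ and every $\varrho>0$,
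\begin{equation}\label{eq:ball}
\PP(\Omega,\ |P-P_0|\le\varrho)\le e^{9K_6N^2}(2\varrho)^N .
\end{equation}

\emph{Counting.} Take $\varrho=24^N\sqrt{28\varepsilon}$. By \eqref{eq:goodt} and \eqref{eq:bessel}, the events $\{|\mu_t|\le12M+4\}$ and $\{|P-\tilde P(\mu_t)|\le\varrho\}$ each have probability at least $3/4$. Intersecting them with $\Omega$, and summing \eqref{eq:ball} over the possible strings, gives
\[
\tfrac14\le2^{12M+5}\big(2e^{9K_6N}24^N\sqrt{28\varepsilon}\big)^N .
\]
Choose $N=\lfloor c\log(1/\varepsilon)\rfloor$, with $c$ so small that the expression in parentheses is at most $\varepsilon^{1/4}$ for small $\varepsilon$. Then $12M+7\ge\frac N4\log_2(1/\varepsilon)$, as required.
\end{proof}

\section{Conclusions}

For discrete-time Lipschitz plants with Gaussian actuator and sensor noise, a dual pair of contraction metrics bounds the complexity of optimal output feedback under an average quadratic cost. A linear program of quasi-polynomial size in $1/\varepsilon$ gives an $\varepsilon$-optimal controller, including any probing that optimality requires. Its average memory is of order $\log^2(1/\varepsilon)$, and no smaller order suffices for the whole class.

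The bounds describe the dependence on accuracy for a fixed plant. We have not controlled the dependence on dimension, and the linear program is not proposed as a practical design tool in its present form. The proofs do not cover continuous time, or non-Lipschitz models such as the Moore--Greitzer compressor studied in \cite{MS14}. The example is $C^1$, and we do not know whether analytic plants need less memory.

\end{document}
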